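# Nonsmooth Optimization with $\mathcal O(1/\epsilon)$ Generalized Projections in Every UMD Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers minimizing an $L$-Lipschitz convex function over a compact convex set of radius $R$ in a finite-dimensional normed space, when the function and the set have separate oracles. We show that the number of times a method must turn to the set is governed by the unconditional martingale difference (UMD) constant $\beta_p$ of the norm, where $1<p<\infty$. For any $\gamma>\beta_p$, a new algorithm has error at most $\gamma LR/(2T-1)$ after $T$ generalized projections (monotone variational inequalities over the set) and $T-1$ analogous proximal steps. As $T\to\infty$, the constant $\beta_p$ is exact on high-dimensional $\ell_p$-sums of the space, among randomized methods whose number of calls is independent of the dimension. Hence a dimension-free $\mathcal O(1/T)$ rate holds on the finite-dimensional subspaces of $\ell_p(\mathbb B)$ if and only if the Banach space $\mathbb B$ is UMD. For subsets of the simplex or the spectrahedron of order $d$, with objectives that are 1-Lipschitz in the $\ell_1$ or nuclear norm, $\mathcal O(\epsilon^{-1}\log d)$ ordinary entropic projections and $\mathcal O(\epsilon^{-2}\log d)$ stochastic subgradients suffice. This projection count is optimal for deterministic methods in high dimension. All bounds count oracle calls, not arithmetic operations.

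## 1 Introduction

Let $\mathbb V$ be a finite-dimensional real normed space. The norm need not come from an inner product. We study the problem

$$
\begin{aligned}\text{Minimize:}\quad& f(x)\\ \text{Subject to:}\quad& x\in\mathcal X\end{aligned}\tag{P1}
$$

where $f:\mathbb V\to\mathbb R$ is convex and Lipschitz, and $\mathcal X$ is compact and convex. Functional constraints are treated in Remark 2.

Mirror descent projects onto $\mathcal X$ after every subgradient, which is wasteful when the set is the expensive part of the problem. Asgari and Neely [1] instead give the objective and the set separate copies of the variable and couple the copies through a virtual queue. Their analysis uses an inner product. They ask whether the approach can gain the advantages of mirror descent, for example on the probability simplex.

This leads to a more basic question. In a given norm, how often must a method alternate between the objective and the set? In Euclidean space, $\mathcal O(1/\epsilon)$ alternations suffice, far fewer than the number of subgradients. We identify the geometric property responsible for this saving, and we find the exact leading constant on $\ell_p$-sums.

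### 1.1 Prior Work

In Euclidean space, the methods of [1, 2] use $\mathcal O(\epsilon^{-2})$ subgradients and $\mathcal O(\epsilon^{-2})$ calls to a Linear Minimization Oracle (LMO). A second method in [2] uses $\mathcal O(\epsilon^{-2})$ subgradients and $\mathcal O(\epsilon^{-1})$ projections. Recent work treats projection-free saddle-point problems [3] and weak proximal oracles [4].

Operator splitting goes back to [5] and its predecessors. Bregman versions with an $\mathcal O(1/T)$ rate appear in [6, 7]. Applied to (P1), they need strongly convex regularizers for both the norm and its dual. By Kwapień's theorem [8], such pairs have dimension-free constants only for norms uniformly equivalent to Euclidean ones.

Sherman [9] overcame this obstacle for box-simplex games with an *area-convex* regularizer that couples the primal and dual variables. This is the closest precedent for our approach, especially for the diagonal case of Theorem 4(i). It was extended to box-spectraplex games in [10]. Our matrix problem differs because its dual variable ranges over a spectral-norm ball.

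Martingale type characterizes the rates of online mirror descent [11]. The UMD property and Burkholder functions characterize certain adaptive regret bounds [12]. Lemma 1 below is an instance of Burkholder's method [13, 14], in the bilinear form associated with Nazarov and Treil [15].

Euclidean $\Omega(1/\epsilon)$ lower bounds appear in [16, 17], and we use their idea of dividing a chain between two oracles. Our inner loops are a form of gradient sliding [18]. Section 4 uses the mirror-prox analysis for relatively smooth functions from [19].

### 1.2 Contribution

- **An upper bound in every norm.** Theorem 1 gives error $\gamma LR/(2T-1)$ with $T$ generalized projections and $T-1$ proximal steps, for any $\gamma>\beta_p(\mathbb V)$.
- **An exact converse.** Theorem 2 shows that this constant is asymptotically optimal on high-dimensional $\ell_p$-sums, whichever regularizers a method uses. On $\ell_p$, the dimension-free minimax error is
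$$
\Big(\max\Big\{p,\frac p{p-1}\Big\}-1+o(1)\Big)\frac{LR}{2T}.
$$
To our knowledge, no dimension-free $\mathcal O(1/T)$ rate was known for $p\ne2$.
- **First-order oracles.** Theorem 3 keeps $\mathcal O(1/\epsilon)$ alternations with only stochastic subgradients and an $\mathcal O(\epsilon)$-accurate LMO.
- **The entropic geometry.** Theorem 4 uses an explicit potential and $\mathcal O(\epsilon^{-1}\log d)$ ordinary entropic projections. It has a matching lower bound for deterministic methods in high dimension.

For a general norm, our potential is defined by an infimum, and we do not claim that it can be evaluated efficiently.

### 1.3 Applications

Theorem 4 applies to nonsmooth losses over constrained sets of probability vectors or density matrices, as in quantum state tomography. There the natural norms are the $\ell_1$ and nuclear norms. Theorem 3 applies when a network solver knows the feasible flows, another module knows the cost, and passing control between the two is expensive.

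### 1.4 Notation

The dual space is $\mathbb V^*$, with norm $\|\cdot\|_*$. We fix $p\in(1,\infty)$ and put $p'=p/(p-1)$. The normal cone of $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$, which is empty for $x\notin\mathcal X$. The convex conjugate of $g$ is $g^*$. The point $x^\star$ solves (P1), and $f^\star=f(x^\star)$.

For $z=(x,u)\in\mathbb V\times\mathbb V^*$ and $w=(\theta,Q)\in\mathbb V^*\times\mathbb V$, define

$$
\langle w,z\rangle=\langle\theta,x\rangle+\langle u,Q\rangle,\qquad q(z)=\langle u,x\rangle,\qquad Y(z)=\frac{\|x\|^p}p+\frac{\|u\|_*^{p'}}{p'}.
$$

## 2 Formulation and Problem Separation

An output $\bar x$ has *error* $f(\bar x)-f^\star$ if $\bar x\in\mathcal X$, and infinite error otherwise.

**Assumption 1.** The set $\mathcal X$ is nonempty, compact, convex, and contained in the ball of radius $R$ about the origin. The function $f$ is convex and $L$-Lipschitz on $\mathbb V$.

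In all algorithms and proofs we rescale so that $L=R=1$.

**Assumption 2.** The method knows the norm, $L$ and $R$. It learns about the instance through two oracles.

1. *Set oracle.* A query is a set $\Gamma\subseteq\mathbb V\times\mathbb V^*$ that meets the graph of $N_{\mathcal X}$ for every allowed $\mathcal X$. The answer is some $(x,n)\in\Gamma$ with $n\in N_{\mathcal X}(x)$.
2. *Objective oracle.* A query is a set $\Gamma$ that meets the graph of $\partial f$ for every allowed $f$. The answer is some $(y,u)\in\Gamma$ with $u\in\partial f(y)$, together with $f(y)$.

For example, the query $\Gamma=\{(x,-\nabla\varphi(x))\}$ minimizes a differentiable convex function $\varphi$ over $\mathcal X$. This covers LMO calls and Bregman projections. Replacing $\nabla\varphi$ by a monotone operator gives a *generalized projection*. In the same way, the objective oracle covers subgradients and proximal steps with arbitrary regularizers.

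**Definition 1.** A method uses *$T$ rounds* if its calls can be divided into consecutive, possibly empty stages $0,1,\dots,2T$, with only objective calls in even stages and only set calls in odd stages.

A method with at most $T$ set calls uses $T$ rounds, however many objective calls it makes.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $(a_j)$ is *predictable* if $a_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$.

**Definition 2.** The UMD constant $\beta_p(\mathbb B)$ of a Banach space $\mathbb B$ is the least $\beta\in[1,\infty]$ such that

$$
\Big\|\sum_j\varepsilon_j\sigma_ja_j\Big\|_{L^p}\le\beta\,\Big\|\sum_j\sigma_ja_j\Big\|_{L^p}\tag{1}
$$

for all finite predictable $\mathbb B$-valued sequences $(a_j)$ and all fixed signs $\varepsilon_j$. The space is *UMD* if $\beta_p(\mathbb B)<\infty$.

This agrees with the usual definition [14, Chapter 4]. Inequality (1) also holds for predictable signs. To see this, take new independent signs $\tau_i$, let $\sigma_j$ be $\tau_{2j}$ if $\varepsilon_j=1$ and $\tau_{2j-1}$ otherwise, and apply (1) with the fixed signs $(-1)^i$.

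Summing $p$-th powers gives $\beta_p(\ell_p(\mathbb B))=\beta_p(\mathbb B)$. Burkholder [13] proved that $\beta_p(\mathbb R)=\max\{p,p'\}-1$. The Schatten $p$-classes are also UMD [14, Chapter 5].

### 2.1 Problem Separation

As in [1], rewrite (P1) as the minimization of $f(y)$ subject to $y=x$ and $x\in\mathcal X$. Oracle answers $(x,n)$ and $(y,u)$ certify optimality when $x-y=0$ and $n+u=0$. We accumulate both residuals in a queue $w\in\mathbb V^*\times\mathbb V$.

**Definition 3.** A *potential* is a proper closed convex function $\Phi$ on $\mathbb V\times\mathbb V^*$ that grows superlinearly and for which both $\Phi_+=\Phi+q$ and $\Phi_-=\Phi-q$ are convex.

- A *set move* from $w$ is a pair $(x,n)$ whose result $w^+=w+2(-n,x)$ lies in $\partial\Phi_+(x,a)$ for some $a\in\mathbb V^*$.
- An *objective move* from $w$ is a pair $(y,u)$ whose result $w^+=w-2(u,y)$ lies in $\partial\Phi_-(b,u)$ for some $b\in\mathbb V$.

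**Lemma 1 (Potentials).** *For every $\gamma>\beta_p(\mathbb V)$, there is a potential with $|q|\le\Phi\le\gamma Y$.*

*Proof.* Write $\beta=\beta_p(\mathbb V)$ and define

$$
\Phi_0(x,u)=\inf\ \mathbb E\Big\{\beta Y(F,G)-\sum_j|\langle b_j,a_j\rangle|\Big\}.
$$

The infimum is over finite predictable sequences, with $F=x+\sum_j\sigma_ja_j$ and $G=u+\sum_j\sigma_jb_j$. The function $\Phi_0$ is even, and the empty sequence shows that $\Phi_0\le\beta Y$.

Let $\varepsilon_j$ be the sign of $\langle b_j,a_j\rangle$, and put $\tilde F=\sum_j\varepsilon_j\sigma_ja_j$. Introduce a new first sign $\sigma_0$. Both $\sigma_0(\tilde F+x)$ and $\sigma_0(\tilde F-x)$ are sign transforms of $\sigma_0F$. Averaging them gives $\|\tilde F\|_{L^p}\le\beta\|F\|_{L^p}$. By the Hölder and Young inequalities,

$$
\mathbb E\sum_j|\langle b_j,a_j\rangle|=\mathbb E\langle G,\tilde F\rangle\le\beta\,\mathbb E\,Y(F,G).
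$$

Hence $\Phi_0\ge0$.

Now take a first step from $z$ to $z\pm h$, and continue almost optimally from each endpoint. This gives

$$
\Phi_0(z)\le\tfrac12\Phi_0(z+h)+\tfrac12\Phi_0(z-h)-|q(h)|.
$$

The case $z=0$ gives $\Phi_0\ge|q|$. Since $\frac12q(z+h)+\frac12q(z-h)-q(z)=q(h)$, both functions $\Phi_0\pm q$ are midpoint convex. They are locally bounded, so they are convex, and so is their average $\Phi_0$. Take $\Phi=\Phi_0+(\gamma-\beta)Y$. ∎

For this potential, $\Phi_\pm\ge0=\Phi_\pm(0)$. Therefore $\Phi_-^*(0)=0$, and $(0,0)$ is a set move from $w=0$.

**Lemma 2 (Existence of moves).** *Let $\Phi$ be a potential, let $g$ be a proper closed convex function on $\mathbb V$, and fix $w$.*

1. *If $\operatorname{dom}g\times\mathbb V^*$ meets the interior of $\operatorname{dom}\Phi$, there is a set move from $w$ with $n\in\partial g(x)$.*
2. *If $\mathbb V\times\operatorname{dom}g^*$ meets that interior, there is an objective move from $w$ with $u\in\partial g(y)$.*

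*Proof.* Since $q$ is smooth, $\partial\Phi_\pm=\partial\Phi\pm\nabla q$. Define the skew linear map $J(x,u)=(u,-x)$. The two kinds of move are then characterized by

$$
w\in(\partial\Phi+J)(x,a)+(2n,0),\qquad w\in(\partial\Phi+J)(b,u)+(0,2y).\tag{2}
$$

Let $\tilde g(x,u)$ be $g(x)$ in case 1 and $g^*(u)$ in case 2. By the subdifferential sum rule, we need $z$ with $w\in\partial(\Phi+2\tilde g)(z)+Jz$. This operator is maximal monotone. It is coercive because $\Phi+2\tilde g$ grows superlinearly and $J$ is skew. A coercive maximal monotone operator is surjective. ∎

By (2), the relation $x\mapsto-n$ defined by the set moves from $w$ is monotone. Finding a set move with $n\in N_{\mathcal X}(x)$ is therefore a generalized projection.

### 2.2 Algorithm Intuition

In Euclidean space, take $\Phi(x,u)=\frac12\|x\|^2+\frac12\|u\|^2$. Then $\Phi_\pm=\frac12\|x\pm u\|^2$, and alternating the two moves is the Peaceman–Rachford method [5]. Its analysis needs only that the coupling $\langle u,x\rangle$ is a difference of two convex functions of controlled size. Lemma 1 obtains this property from (1), without strong convexity.

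The UMD constant also appears in the lower bound. A hard instance reveals one martingale difference at each alternation. Its primal solution is a martingale, while its dual certificate sums dual differences with alternating signs.

## 3 The New Algorithm

Algorithm 1 uses the potential of Lemma 1. It runs two queues, one of which skips the first move. This cancels a boundary term and yields the exact constant.

> **Algorithm 1** (Separation with a martingale potential)
>
> 1. Set $w^1=w^2=0$.
> 2. Find a set move $(x_1,n)$ from $w^1$ with $n\in N_{\mathcal X}(x_1)$. Replace $w^1$ by its result.
> 3. For $t=1,\dots,T-1$:
>    - (a) Find objective moves $(y^i,u_t)$ from $w^i$, $i=1,2$, such that $u_t\in\partial f(y_t)$, where $y_t=(y^1+y^2)/2$. Update both queues.
>    - (b) Find set moves $(x_{t+1},n^i)$ from $w^i$, $i=1,2$, such that $n^1+n^2\in N_{\mathcal X}(x_{t+1})$. Update both queues.
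> 4. Return $\bar x=\big(x_1+2\sum_{t=2}^Tx_t\big)/(2T-1)$.

**Theorem 1 (Objective gap).** *Under Assumptions 1 and 2, for any $\gamma>\beta_p(\mathbb V)$, Algorithm 1 makes $T$ set calls and $T-1$ objective calls. It returns $\bar x\in\mathcal X$ with*

$$
f(\bar x)-f^\star\le\frac{\gamma LR}{2T-1}.
$$

**Theorem 2 (Lower bound).** *Let $\mathbb B$ be a nonzero finite-dimensional normed space and let $0<\gamma<\beta_p(\mathbb B)$. There is an integer $k$ with the following property. For all $T$ and $N$, and all sufficiently large $d$, consider any randomized method on $\mathbb V=\ell_p^d(\mathbb B)$ with $T$ rounds and at most $N$ calls under Assumption 2. For some instance satisfying Assumption 1 and some valid oracle answers, its error exceeds*

$$
\frac{\gamma LR}{2T+2+k}
$$

*with probability at least $0.9$.*

For a nonzero Banach space $\mathbb B$, let $e_T$ be the infimum of the numbers $\epsilon$ with the following property. For some $N$, every finite-dimensional subspace of $\ell_p(\mathbb B)$ has a method with $T$ rounds and $N$ calls whose error, on every instance with $L=R=1$, is at most $\epsilon$ with probability at least $1/2$.

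**Corollary 1.** *We have $\lim_{T\to\infty}2Te_T=\beta_p(\mathbb B)$. In particular, $e_T=\mathcal O(1/T)$ if and only if $\mathbb B$ is UMD.*

*Proof.* Subspaces of $\ell_p(\mathbb B)$ have UMD constant at most $\beta_p(\mathbb B)$, so Theorem 1 gives the upper bound. Each sequence in (1) takes finitely many values, so $\beta_p(\mathbb B)$ is the supremum of the constants of its finite-dimensional subspaces. Apply Theorem 2 to these subspaces. ∎

We next allow the weaker oracles of [1].

**Assumption 3.** At a point $y$, a stochastic subgradient $s$ is available. Conditionally on the past, it satisfies $\mathbb Es\in\partial f(y)$ and $\mathbb E\|s\|_*^2\le L^2$. In the LMO variant, a direction $e$ with $\|e\|_*\le1$ yields a random $v\in\mathcal X$ that conditionally satisfies $\mathbb E\langle e,x-v\rangle\le\delta$ for all $x\in\mathcal X$.

We use two online linear learners, such as mirror descent. The *primal learner* has expected average regret at most $\rho(N)$ against each fixed point of the unit ball, for $N$ loss vectors with second moments at most $4$. The *dual learner* plays in the dual unit ball. Its average regret against that ball is always at most $\rho_*(N')$, for $N'$ loss vectors of norm at most $2$. Both $N$ and $N'$ are multiples of $T$, and neither learner is restarted.

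> **Algorithm 2** (First-order version)
>
> Set $w=0$ and repeat the following two phases $T$ times.
>
> 1. *Set phase.* Use one of the following variants throughout.
>    - *Projection variant.* Find one set move $(x,n)$ from $w$ with $n\in N_{\mathcal X}(x)$. Record $v=x$.
>    - *LMO variant.* Repeat $N'/T$ times: obtain $e$ from the dual learner and record the LMO answer $v$. Find a set move $(x,n)$ from $w$ with $n-e$ normal to the unit ball at $x$. Give the learner the loss vector $v-x$.
> 2. *Objective phase.* Repeat $N/T$ times: obtain $y$ from the primal learner and a stochastic subgradient $s$ at $y$. Find an objective move $(\hat y,u)$ from $w$ with $u\in\partial\|\cdot\|(\hat y-y)$. Give the learner the loss vector $s-u$.
>
> The queue is fixed during each phase. At the end of the phase, replace it by the average of the results of that phase's moves. Return the average $\bar x$ of the recorded points $v$.

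All these moves exist by Lemma 2. Only the move in the projection variant requires an oracle call.

**Theorem 3 (First-order oracles).** *Under Assumptions 1 and 3, for any $\gamma>\beta_p(\mathbb V)$, the LMO variant uses $T$ rounds and returns $\bar x\in\mathcal X$ with*

$$
\mathbb Ef(\bar x)-f^\star\le LR\Big(\frac{\gamma+1}{2T}+\rho(N)+\rho_*(N')\Big)+L\delta.
$$

*The projection variant uses $T$ generalized projections and satisfies this bound without $\rho_*$ and $\delta$.*

**Remark 1.** In $\ell_p$ and Schatten $p$-norms, mirror descent gives $\rho(N)=\mathcal O_p(N^{-1/\max\{2,p\}})$, and the same bound with $p'$ holds for $\rho_*$ [11, 20]. Thus, for $L=R=1$ and in every dimension, it suffices to use $\mathcal O_p(\epsilon^{-1})$ rounds and $\mathcal O_p(\epsilon^{-\max\{2,p\}})$ subgradients. The set requires either $\mathcal O_p(\epsilon^{-1})$ generalized projections or $\mathcal O_p(\epsilon^{-\max\{2,p'\}})$ LMO calls with $\delta=\mathcal O(\epsilon)$.

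**Remark 2.** Suppose that (P1) also has convex Lipschitz constraints $h(x)\le0$. Let $f^\star$ now be the constrained optimum, and assume as in [1] that some $\mu\ge0$ satisfies $f^\star\le f+\mu^\top h$ on $\mathcal X$. Given $\Lambda>0$ with $\Lambda\ge2\|\mu\|_2$, apply our algorithms to $f+\Lambda\|[h]_+\|_2$. Since $f-f^\star\ge-\frac\Lambda2\|[h]_+\|_2$ on $\mathcal X$, error $\epsilon$ gives objective gap at most $\epsilon$ and violation $\|[h(\bar x)]_+\|_2\le2\epsilon/\Lambda$.

Theorems 1 and 3 are proved below. Theorem 2 is proved in Appendix A.

### 3.1 Queue Update Analysis

A *phase* replaces $w$ by the average result of finitely many moves of one kind from $w$. A single move is a special case. Fix $z^\circ=(x^\circ,u^\circ)$. Define the *score* of a phase as the average, over its moves, of

$$
\begin{aligned}
&\langle n,x-x^\circ\rangle+\langle u^\circ,x\rangle&&\text{for set moves},\\
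&\langle u,y-x^\circ\rangle-\langle u^\circ,y\rangle&&\text{for objective moves}.
\end{aligned}
$$

**Lemma 3 (Drift).** *For any potential, start at $w=0$ and alternate the two kinds of phase, beginning with a set phase. Then*

$$
2\sum\text{scores}\le\Phi_-^*(0)+\Phi_\pm(z^\circ).
$$

*The sign is $+$ if the last phase is a set phase, and $-$ otherwise.*

*Proof.* For a set move, put $z=(x,a)$. Since $w^+\in\partial\Phi_+(z)$,

$$
\begin{aligned}
\Phi_+^*(w^+)&=\langle w,z\rangle-2\langle n,x\rangle+2q(z)-\Phi_+(z)\\
&=\langle w,z\rangle-\Phi_-(z)-2\langle n,x\rangle\\
&\le\Phi_-^*(w)-2\langle n,x\rangle.
\end{aligned}
$$

For an objective move, put $z=(b,u)$. In the same way,

$$
\Phi_-^*(w^+)=\langle w,z\rangle-\Phi_+(z)-2\langle u,y\rangle\le\Phi_+^*(w)-2\langle u,y\rangle.
$$

Define the convex functions $H_\pm(w)=\Phi_\pm^*(w)-\langle w,z^\circ\rangle$. By Jensen's inequality, a set phase satisfies $H_+(w^+)\le H_-(w)-2\cdot\text{score}$. An objective phase satisfies the same inequality with the subscripts exchanged. Sum over the phases, and use $H_-(0)=\Phi_-^*(0)$ and $H_\pm\ge-\Phi_\pm(z^\circ)$. ∎

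The lemma holds for all $z^\circ$ simultaneously, so $z^\circ$ may depend on the run.

### 3.2 Algorithm Analysis

In both proofs, take $x^\circ=x^\star$ and $u^\circ\in\partial f(\bar x)$. Put $\Delta=f(\bar x)-f^\star$. Then $\Phi(z^\circ)\le\gamma$ and

$$
f(y)-f^\star-\langle u^\circ,y\rangle\ge\Delta-\langle u^\circ,\bar x\rangle\qquad\forall y\in\mathbb V.\tag{3}
$$

*Proof of Theorem 1.* Apply Lemma 2 on $\mathbb V\times\mathbb V$ with the potential $\Phi(z^1)+\Phi(z^2)$. The choice $g(y^1,y^2)=2f((y^1+y^2)/2)$ shows that Step 3(a) has a solution. The indicator of $\{(x,x):x\in\mathcal X\}$ does the same for Step 3(b).

Each step is one oracle call. Its query consists of all pairs $((y^1+y^2)/2,u)$, or all pairs $(x,n^1+n^2)$, produced by moves from the current queues.

Regard the second queue as starting with the set move $(0,0)$. Apply Lemma 3 to both queues and average. The normal-vector terms combine into nonnegative quantities because $x^\star\in\mathcal X$. Dropping them leaves

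$$
2\sum_{t=1}^{T-1}\big(\langle u_t,y_t-x^\star\rangle-\langle u^\circ,y_t\rangle\big)+(2T-1)\langle u^\circ,\bar x\rangle\le\gamma+\langle u^\circ,x^\star\rangle.
$$

Use $\langle u_t,y_t-x^\star\rangle\ge f(y_t)-f^\star$ and (3) to obtain

$$
(2T-2)\Delta+\langle u^\circ,\bar x-x^\star\rangle\le\gamma.
$$

Finally, $\langle u^\circ,\bar x-x^\star\rangle\ge\Delta$. ∎

*Proof of Theorem 3.* By Lemma 3, the mean set score plus the mean objective score is at most $(\gamma+1)/(2T)$.

In an objective phase, $\langle u,\hat y-y\rangle=\|\hat y-y\|\ge\langle u^\circ,\hat y-y\rangle$. Hence

$$
\langle u,\hat y-x^\star\rangle-\langle u^\circ,\hat y\rangle\ge\langle s,y-x^\star\rangle-\langle u^\circ,y\rangle-\langle s-u,y-x^\star\rangle.
$$

Here $\mathbb E\langle s,y-x^\star\rangle\ge\mathbb Ef(y)-f^\star$ and $\mathbb E\|s-u\|_*^2\le4$. By (3) and the primal regret bound,

$$
\mathbb E\{\text{mean objective score}\}\ge\mathbb E\{\Delta-\langle u^\circ,\bar x\rangle\}-\rho(N).\tag{4}
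$$

In the projection variant, the mean set score is at least $\langle u^\circ,\bar x\rangle$. In the LMO variant, $\langle n-e,x-x^\star\rangle\ge0$, so

$$
\langle n,x-x^\star\rangle+\langle u^\circ,x\rangle\ge\langle u^\circ,v\rangle+\langle e,v-x^\star\rangle-\langle e+u^\circ,v-x\rangle.
$$

The middle term on the right has expectation at least $-\delta$. The average of $\langle e+u^\circ,v-x\rangle$ is the dual learner's average regret against $-u^\circ$. The expected mean set score is therefore at least $\mathbb E\langle u^\circ,\bar x\rangle-\delta-\rho_*(N')$. Adding (4) completes the proof. ∎

## 4 The Simplex and the Spectrahedron

Let $\mathbb V$ be the space of $d\times d$ real diagonal, real symmetric, or Hermitian matrices, with the nuclear norm $\|\cdot\|_1$ and the trace pairing. Put $\mathcal S=\{x\in\mathbb V:x\succeq0,\ \operatorname{Tr}x=1\}$. The diagonal case is the probability simplex. In this section, the allowed sets are the nonempty compact convex subsets of $\mathcal S$.

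A convex combination of $r$ extreme points of $\mathcal S$ is at distance at least $2(1-r/d)$ from $I/d$. Averaging such LMO answers therefore cannot give logarithmic dependence on $d$. We use instead the usual *entropic projection*

$$
g\longmapsto\arg\min_{x\in\mathcal X}\{\langle g,x\rangle+\operatorname{Tr}(x\log x)\}.
$$

**Theorem 4 (Entropic projections).** *Let $\mathcal X\subseteq\mathcal S$, and let $f$ be convex and $L$-Lipschitz on $\mathbb V$.*

*(i) Let $N$ be a multiple of $T$. With $2T+1$ entropic projections and $N$ stochastic subgradients as in Assumption 3, one can find $\bar x\in\mathcal X$ with*

$$
\mathbb Ef(\bar x)-f^\star\le L\Big(\frac{7\ln d+5}{2T}+\sqrt{\frac{8\ln d}N}\Big).
$$

*(ii) Let $N\ge T$, $d\ge(2N+3)^4$ and $h=\lfloor\frac12\log_2d\rfloor$. Every deterministic method with $T$ rounds and at most $N$ calls under Assumption 2 has worst-case error at least*

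$$
\frac{L}{2\lceil(2T+3)/h\rceil}.
$$

Entropic mirror descent uses $\mathcal O(\epsilon^{-2}\log d)$ projections when $L=1$. Part (i) reduces this to $\mathcal O(\epsilon^{-1}\log d)$ with the same order of subgradients. Part (ii) is proved in Appendix A.

The potential comes from evaluating the entropy at complex matrices. For $Z=x+iQ$ with $x\succ0$ and $Q$ Hermitian, put $S(Z)=\operatorname{Tr}(Z\log Z-Z)$, using the principal logarithm. For $x\succeq0$, define

$$
M(x,Q)=\frac12\int_{\mathbb R}\frac{\|Q+tx\|_1-|t|\operatorname{Tr}x}{1+t^2}\,dt.
$$

The numerator is bounded in absolute value by $\|Q\|_1$. Thus $M$ is continuous, and it is convex in $Q$. Part 2 of the next lemma resembles Frenkel's formula for quantum relative entropy [21].

**Lemma 4.** *For $x\succ0$ and Hermitian $Q,W$:*

1. $|S''(x+iQ)[W,W]|\le S''(x)[W,W]$.
2. $M(x,Q)=S(x)-\operatorname{Re}S(x+iQ)$.
3. $\|Q\|_1-\operatorname{Tr}x\le M(x,Q)\le\frac\pi2\|Q\|_1$.

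*Proof.* We have

$$
S'(Z)[W]=\operatorname{Tr}(W\log Z),\qquad S''(Z)[W,W]=\int_0^\infty\operatorname{Tr}\big[((Z+sI)^{-1}W)^2\big]\,ds.
$$

Put $P=(x+sI)^{-1/2}$. Then $(Z+sI)^{-1}=PUP$, where $U=(I+iPQP)^{-1}$ is a contraction. The integrand has modulus at most $\|PWP\|_F^2$, which is its value at $Q=0$. This proves part 1.

The function $m(\zeta)=\operatorname{Re}[S(\zeta x)-S(\zeta x+iQ)]$ is harmonic for $\operatorname{Re}\zeta>0$ and extends continuously to the boundary. By the formula for $S'$, it is $\mathcal O(\log|\zeta|)$ at infinity. For real $\lambda$, we have $\operatorname{Re}(i\lambda\log(i\lambda))=-\frac\pi2|\lambda|$. Hence

$$
m(it)=\tfrac\pi2\big(\|Q+tx\|_1-|t|\operatorname{Tr}x\big).
$$

These boundary values are bounded and $m$ grows sublinearly, so $m$ equals its Poisson integral by the Phragmén–Lindelöf principle. Evaluating at $\zeta=1$ proves part 2.

The upper bound in part 3 follows from the triangle inequality. For the lower bound, pair $t$ with $-t$ and use

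$$
\tfrac12\big(\|Q+tx\|_1+\|Q-tx\|_1\big)\ge\max\{\|Q\|_1,\ |t|\operatorname{Tr}x\}.
$$

This gives

$$
M(x,Q)\ge\int_0^2\frac{\|Q\|_1-t\operatorname{Tr}x}{1+t^2}\,dt.
$$

Finally, $\arctan2>1$ and $\frac12\ln5<1$. ∎

Put $\bar S(x)=S(x)+(\ln d)\operatorname{Tr}x+1$. Define

$$
\Phi(x,u)=3\bar S(x)+\sup_{Q\in\mathbb V}\{\langle u,Q\rangle-M(x,Q)\}\tag{5}
$$

for $x\succeq0$, and let $\Phi=+\infty$ otherwise. For a queue $w=(\theta,Q)$ and $x\succ0$, define

$$
\varphi_w(x)=2S(x)+\operatorname{Im}S((1+i)x+iQ)+\langle3(\ln d)I-\theta,x\rangle.
$$

**Lemma 5.** *The function (5) is a potential, and $(I/d,0)$ is interior to its domain. For $x\in\mathcal S$ and $\|u\|_*\le1$,*

$$
\Phi_-^*(0)+\Phi_-(x,u)\le3\ln d+5.
$$

*Moreover, $0\preceq\varphi_w''\preceq4S''$, and $(x,-\frac12\nabla\varphi_w(x))$ is a set move from $w$ for every $x\succ0$.*

*Proof.* Shifting the variable in the supremum gives

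$$
\Phi_\pm(x,u)=\sup_{Q'}\{\langle u,Q'\rangle+3\bar S(x)-M(x,Q'\mp x)\}.\tag{6}
$$

Up to affine terms, the expression in braces is $2S(x)+\operatorname{Re}S((1\mp i)x+iQ')$. Since $|(1\mp i)^2|=2$, Lemma 4 shows that it is convex for $x\succ0$, and hence for $x\succeq0$ by continuity. Therefore $\Phi_\pm$ and $\Phi$ are closed and convex. The same estimate gives the bounds on $\varphi_w''$.

Taking $Q=0$ in (5) gives $\Phi\ge3\bar S$. By Lemma 4, $\Phi=+\infty$ when $\|u\|_*>\pi/2$, so $\Phi$ grows superlinearly. The same lemma gives $\Phi\le3\bar S+\operatorname{Tr}x$ when $x\succeq0$ and $\|u\|_*\le1$. This proves the interiority claim. It also gives $\Phi_-(x,u)\le3\ln d+2$ on the stated set. In addition,

$$
\Phi_-^*(0)\le\sup_{x\succeq0}\{\tfrac\pi2\operatorname{Tr}x-3\bar S(x)\}=3(e^{\pi/6}-1)<3.
$$

For the last claim, let $a$ be the gradient of $M(x,\cdot)$ at $Q+x$. Since $M(x,\cdot)$ is convex, $Q'=Q+2x$ attains the supremum in (6) for $\Phi_+(x,a)$. Hold this $Q'$ fixed. The expression in braces is then a convex minorant of $\Phi_+$ that touches it at $(x,a)$, so its gradient there lies in $\partial\Phi_+(x,a)$.

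Put $Z=(1+i)x+iQ$. The derivative of this minorant in the first variable, in direction $W$, is

$$
\langle2\log x+3(\ln d)I,W\rangle+\operatorname{Re}\big[(1-i)\operatorname{Tr}(W\log Z)\big].
$$

Since $\operatorname{Re}[(1-i)\zeta]=\operatorname{Im}[(1+i)\zeta]$, this equals $\langle\theta+\nabla\varphi_w(x),W\rangle$. The gradient is therefore $(\theta+\nabla\varphi_w(x),\,Q+2x)$, which is the result of the claimed move. ∎

*Proof of Theorem 4(i).* One projection finds the maximum-entropy point of $\mathcal X$. Its range contains the range of every point of $\mathcal X$, because entropy has infinite slope in any direction that enlarges the range. Restrict the problem to this range. We may then assume that $\mathcal X$ contains a positive definite matrix, so all its entropic projections are positive definite.

Let $D$ be the Bregman divergence of $S$. Run Algorithm 2 with the potential (5). As primal learner, use entropic mirror descent on $\mathcal S$, whose expected average regret against $x^\star$ is at most $\sqrt{8\ln d/N}$. Start with $c=I/d$. In each set phase, put $\varphi=\varphi_w$ and compute

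$$
\begin{aligned}
x&=\arg\min_{v\in\mathcal X}\{\langle\nabla\varphi(c),v\rangle+4D(v,c)\},\\
c^+&=\arg\min_{v\in\mathcal X}\{\langle\nabla\varphi(x),v\rangle+4D(v,c)\}.
\end{aligned}
$$

Make the set move $(x,-\frac12\nabla\varphi(x))$, record $x$, and replace $c$ by $c^+$. This takes two entropic projections. Their optimality conditions give

$$
\begin{aligned}
\langle\nabla\varphi(x),c^+-x^\star\rangle&\le4\big[D(x^\star,c)-D(x^\star,c^+)-D(c^+,c)\big],\\
\langle\nabla\varphi(c),x-c^+\rangle&\le4\big[D(c^+,c)-D(c^+,x)-D(x,c)\big].
\end{aligned}
$$

By Lemma 5, the Bregman divergence of $\varphi$ satisfies $0\le D_\varphi\le4D$. Hence

$$
\begin{aligned}
\langle\nabla\varphi(x)-\nabla\varphi(c),x-c^+\rangle&=D_\varphi(c^+,x)+D_\varphi(x,c)-D_\varphi(c^+,c)\\
&\le4\big[D(c^+,x)+D(x,c)\big].
\end{aligned}
$$

Add these three inequalities and sum over the phases. The result is

$$
\sum\langle\nabla\varphi(x),x-x^\star\rangle\le4D(x^\star,I/d)\le4\ln d.
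$$

With $z^\circ$ as in Section 3.2, the mean set score is thus at least $\langle u^\circ,\bar x\rangle-2(\ln d)/T$. Inequality (4) is unchanged. By Lemmas 3 and 5, the two mean scores sum to at most $(3\ln d+5)/(2T)$. The claimed bound follows. ∎

## 5 Conclusions and Open Problems

Separating the objective from the feasible set costs $\mathcal O(1/\epsilon)$ rounds in every UMD norm. On high-dimensional $\ell_p$-sums, the UMD property is necessary for this rate, and its constant determines the leading term. On the simplex and the spectrahedron, the rate is attained with ordinary entropic projections and a factor $\log d$, which deterministic methods cannot avoid in high dimension.

Corollary 1 concerns $\ell_p(\mathbb B)$, and we do not know whether an $\mathcal O(1/T)$ rate on the subspaces of $\mathbb B$ alone forces $\mathbb B$ to be UMD. It is also open whether convex minimization queries achieve the exact constant in every norm, and whether Theorem 4(ii) holds for randomized methods.

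## Appendix A Remaining Proofs

Both lower bounds use one construction. Take a compact convex set $C$, functionals $v_0,\dots,v_{2T+2}$, and a tolerance $\eta\ge0$. For $j\ge1$, say that $x$ satisfies *link $j$* if $|\langle v_j-v_{j-1},x\rangle|\le2\eta$. Let $C_j$ be the set of points of $C$ that satisfy links $j,j-2,j-4,\dots$, with $C_0=C$. The instance is

$$
\mathcal X=C_{2T+1},\qquad f=\operatorname{dist}(\cdot,C_{2T+2}).
$$

We *simulate* a method as follows. In an odd stage $j$, answer as if the set were $C_j$. In an even stage $j$, answer as if the objective were $\operatorname{dist}(\cdot,C_j)$. Each answer has an *anchor* in $C_j$. It is the returned point $x$ for a set call, and a point of $C_j$ nearest to $y$ for an objective call. Answers and anchors are selected by fixed rules from the query and $C_j$.

**Lemma 6.** *Suppose that the anchor $\xi$ of an answer in stage $j$ satisfies $|\langle v_t,\xi\rangle|\le\eta$ for all $t>j$. Then the answer is valid for $(\mathcal X,f)$. Also, all $x\in\mathcal X$ and $y\in C_{2T+2}$ satisfy*

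$$
\Big\langle\sum_{t=1}^{2T+2}(-1)^{t+1}v_t,\ x-y\Big\rangle\ge\langle v_0,x\rangle-\langle v_{2T+2},x\rangle-(4T+4)\eta.\tag{7}
$$

*Proof.* The anchor satisfies links $j+2,j+4,\dots$. For odd $j$, it therefore lies in $\mathcal X\subseteq C_j$, and $N_{C_j}(\xi)\subseteq N_{\mathcal X}(\xi)$.

For even $j$, the anchor lies in $C_{2T+2}\subseteq C_j$. Then $\operatorname{dist}(\cdot,C_j)$ is a minorant of $f$ that agrees with $f$ at $y$. Its value and subgradients there are valid for $f$.

For (7), group the terms in $x$ into the odd links and the two end terms. Group the terms in $y$ into the even links. There are $2T+2$ links in total. ∎

### A.1 Proof of Theorem 2

**A pair of martingales.** Since $\gamma<\beta_p(\mathbb B)$, there is $F=\sum_j\sigma_ja_j$ with $\|F\|_{L^p}<1$ and $\|\sum_j\varepsilon_j\sigma_ja_j\|_{L^p}>\gamma$. By duality, there is a $\mathbb B^*$-valued $G=b_0+\sum_j\sigma_jb_j$, with $(b_j)$ predictable, such that $\|G\|_{L^{p'}}<1$ and $\sum_j\varepsilon_j\mathbb E\langle b_j,a_j\rangle>\gamma$.

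Multiply $F$ and $G$ by a new first sign, which turns $b_0$ into a martingale difference. Then insert zero terms so that the fixed signs alternate. For some $k$, this gives

$$
F=\sum_{j=1}^k\sigma_ja_j,\qquad G=\sum_{j=1}^k\sigma_jb_j,\qquad\kappa:=\sum_{j=1}^k(-1)^j\,\mathbb E\langle b_j,a_j\rangle>\gamma,
$$

with both norms still less than one. Put $K=2T+2+k$. Choose $\eta>0$ with $\kappa/K-3K\eta>\gamma/K$.

**The random instance.** Normalize the norm and the pairing on $\ell_p^d(\mathbb B)$ by averaging over coordinates. Divide the coordinates as evenly as possible into $K$ groups, indexed by $r=-k,\dots,2T+1$. Give each coordinate an independent copy of $(\sigma_1,\dots,\sigma_k)$. In group $r$, assign the *time* $r+j$ to the sign $\sigma_j$.

Let $x^\star$ have the corresponding copy of $F$ in each coordinate. For $1-k\le t\le2T+2$, define $v_t$ on a coordinate of group $r$ to be $(-1)^j\sigma_jb_j$ if $j=t-r\in\{1,\dots,k\}$, and zero otherwise. Thus $v_t$ depends only on signs with time at most $t$. Put

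$$
g=\sum_{t=1-k}^{2T+2}(-1)^{t+1}v_t.
$$

Up to a fixed sign, each coordinate of $g$ is a partial sum of $G$. A partial sum is a conditional expectation of $G$, so its $L^{p'}$ norm is less than one.

As $d\to\infty$, the law of large numbers shows that $\langle v_t,x^\star\rangle$ converges in probability to a constant $m_t$. For $0\le t\le2T+2$, each $j\in\{1,\dots,k\}$ occurs in exactly one group, so $m_t=\kappa/K$. With probability tending to one,

$$
\|x^\star\|\le1,\qquad\|g\|_*\le1,\qquad|\langle v_t,x^\star\rangle-m_t|\le\eta\quad\text{for all }t.\tag{8}
$$

Use the chain construction with

$$
C=\{x:\ \|x\|\le1,\ \ |\langle v_t,x\rangle-m_t|\le\eta\text{ for }1-k\le t\le0\}.
$$

On the event (8), $x^\star$ lies in every $C_j$. The instance then satisfies Assumption 1, and $f^\star=0$.

**Validity of the simulation.** Fix the method's random seed and simulate it, stopping if a required $C_j$ is empty. Treat the output as an anchor of stage $2T$ if it lies in the unit ball.

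An anchor $\xi$ from a stage before $t$ depends only on signs with time less than $t$. Given those signs, $\langle v_t,\xi\rangle$ is a weighted sum of independent signs. Let $b$ bound all the values $\|b_j\|_*$. Since $\|\xi\|\le1$, the conditional expectation of $|\langle v_t,\xi\rangle|$ is at most

$$
\frac bd\Big(\sum_{\iota=1}^d\|\xi_\iota\|^2\Big)^{1/2}\le b\,d^{\,1/\min\{p,2\}-1}.
$$

This tends to zero. There are at most $N+1$ anchors and $2T+2$ relevant times. By Markov's inequality and a union bound, all anchors satisfy the hypothesis of Lemma 6 with probability tending to one. The convergence is uniform over methods and seeds.

**The error.** Suppose that this event and (8) both hold, and that $\bar x\in\mathcal X$. Let $y\in C_{2T+2}$. Since $\bar x,y\in C$, each of the $k$ indices $t\le0$ satisfies $|\langle v_t,\bar x-y\rangle|\le2\eta$. Also, $\langle v_0,\bar x\rangle\ge\kappa/K-\eta$ and $|\langle v_{2T+2},\bar x\rangle|\le\eta$. By (7),

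$$
\|\bar x-y\|\ge\langle g,\bar x-y\rangle\ge\frac\kappa K-(2K+2)\eta\ge\frac\kappa K-3K\eta.
$$

Hence $f(\bar x)-f^\star>\gamma/K$.

For each instance satisfying (8), let the oracles give the simulated answers as long as they are valid, and arbitrary valid answers afterward. For large $d$, averaging over the seed yields a fixed instance on which the error exceeds $\gamma/K$ with probability at least $0.9$. ∎

### A.2 Proof of Theorem 4(ii)

Put $B=\lceil(2T+3)/h\rceil$. The assumption on $d$ allows $B$ disjoint blocks of $2^h(N+2)$ diagonal positions. Assign the indices $0,\dots,2T+2$ to these blocks consecutively, at most $h$ to each block. Initially, every position is *active*.

Use the chain construction with $\eta=0$ and $C=\{x\in\mathcal S:\langle v_0,x\rangle=1/B\}$. Choose the diagonal matrix $v_j$ just before stage $j$, and choose the last two matrices after the output. Treat the output as an anchor.

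To choose $v_j$, consider the vectors that are supported on the active positions of its block, have entries in $[-1,1]$, and annihilate the diagonals of all previous anchors. Let $v_j$ be a vertex of this symmetric polytope. There are at most $N+1$ anchor equations, so all but at most $N+1$ active entries equal $\pm1$. Change the sign of $v_j$, if necessary, so that at least half of these entries equal $1$. In this block, keep active only the positions where $v_j=1$.

The number of active positions in the block, plus $N+1$, falls by at most a factor of two. Every block therefore retains an active position. Placing mass $1/B$ on one active position in each block gives a point of $\mathcal S$ at which every $v_j$ chosen so far has value $1/B$. Hence all the sets $C_j$ are nonempty and $f^\star=0$. By Lemma 6, all simulated answers are valid.

At any position, the successive entries of the matrices assigned to its block consist of a run of ones, at most one further number in $[-1,1]$, and then zeros. The alternating sum in (7) therefore has spectral norm at most $2$. Since $\langle v_{2T+2},\bar x\rangle=0$, inequality (7) gives $f(\bar x)\ge1/(2B)$ whenever $\bar x\in\mathcal X$. ∎
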